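\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\AMP}{\mathsf{AMP}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{All-or-Nothing Phenomena:\\ From Single-Letter to Deterministic Designs}
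\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reeves, Xu and Zadik showed that when the minimum mean-squared error (MMSE) of a scalar Gaussian channel tends to a step function, so does the MMSE of the regression model $Y=X\beta+W$ with an i.i.d.\ Gaussian design $X$.

We remove the randomness from the design. For every real $n\times p$ matrix with comparable column norms, coherence $o(1/\log(p/n))$ and operator norm below the noise level, we give a log-determinant formula for the mutual information and identify which coordinates of $\beta$ can be recovered. For tight frames with $\snr<1$, the MMSE jumps from $1$ to $0$ exactly at the Gaussian threshold, and the coherence condition cannot be weakened. At every fixed $\snr$, the same jump occurs when the columns are sampled from a larger incoherent tight frame. This includes the Gaussian design.
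\end{abstract}

\section{Introduction}

We study the linear model
\begin{align}
Y=X\beta+W,
\end{align}
in which $X\in\mathbb R^{n\times p}$ is a known matrix with columns $x_1,\dots,x_p$ and $W\sim\normal(0,\sigma^2\Id)$. The entries of $\beta$ are i.i.d.\ from a law $\pi$ with zero mean, unit variance and finite entropy $H$. The quantity of interest is
\[
\MMSE:=\frac1p\,\E\big\|\beta-\E[\beta\mid X,Y]\big\|^2 .
\]
We write $\snr:=p/\sigma^2$, which is the signal-to-noise ratio when $\|x_j\|^2=n$. All of $n,\pi,\sigma,X$ may depend on $p$, and limits are taken as $p\to\infty$.

Reeves, Xu and Zadik \cite{RXZ} considered priors whose single-letter MMSE function tends to a step. For i.i.d.\ Gaussian $X$, they proved that the MMSE and the error of approximate message passing (AMP) drop from $1$ to $0$ when $n/p$ crosses, respectively,
\begin{align}
\delta_{\MMSE}:=\frac{2H}{\log(1+\snr)}\qquad\text{and}\qquad \delta_{\AMP}:=\frac{2H(1+\snr)}{\snr}>\delta_{\MMSE}.
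\end{align}
Their proof evaluates the replica-symmetric formula \cite{RP,BMDK}, so it relies on the distribution of $X$.

We show that the phenomenon holds for fixed matrices, under conditions that can be checked in polynomial time. Let $\mu(X)$ be the coherence of $X$, the largest absolute cosine between two distinct columns. Suppose that $\mu(X)\log(p/n)\to0$ and that $\|X\|_\op/\sigma$ stays bounded away from one from below. For the priors of \cite{RXZ}, Theorem~\ref{thm:fixed} states that
\begin{align}
I(\beta;Y)=\min_{T\subseteq[p]}\Big\{H\,(p-|T|)+\frac12\log\det\big(\Id+\sigma^{-2}X_TX_T^\top\big)\Big\}+o(n).\label{eq:intro}
\end{align}
Away from transition points, nothing is learned about the coordinates in the minimizing set, and the others are recovered. The spectrum of $X$ is otherwise arbitrary. For a tight frame with $\snr<1$, this gives an all-or-nothing transition at $\delta_{\MMSE}$. Theorem~\ref{thm:sampled} gives the same transition at every fixed $\snr$, provided that the columns are drawn at random from a larger deterministic tight frame.

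As an application, we exhibit explicit matrices for sparse binary regression that attain $\delta_{\MMSE}$. The same family shows that the transition can fail when $\mu(X)\log(p/n)$ tends to an arbitrarily small positive constant.

Other proofs of this threshold also use designs with i.i.d.\ entries. For Gaussian designs and $k$-sparse signals, it was proved in \cite{RXZ2} for $k\le p^{1/2-c}$ and large $\snr$, and in \cite{LBM} for $k\ge p^{8/9+c}$, where generalized linear models are also treated. The achievability part for sparse superposition codes is known for Gaussian and binomial dictionaries \cite{JB,TT}. For fixed matrices, a coherence of order $1/\log p$ gives guarantees for the Lasso up to constant factors \cite{CP}. Exact asymptotics with deterministic or nearly deterministic matrices are known for convex estimators \cite{DSL,BP} and for first-order methods \cite{GJKP}. Those results concern efficient procedures and do not determine the MMSE between $\delta_{\MMSE}$ and $\delta_{\AMP}$, where AMP fails. We know of no published result that does so for a real matrix from checkable conditions.

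\section{Preliminaries}

\subsection{The single-letter channel and the potential function}

For $\beta_0\sim\pi$ and an independent $Z_0\sim\normal(0,1)$, put
\[
I(s):=I(\beta_0;\sqrt s\beta_0+Z_0),\qquad M(s):=\mmse(\beta_0\mid\sqrt s\beta_0+Z_0).
\]
Then $I'=M/2$ and $I(s)\le\frac12\log(1+s)$ \cite{GSV}. In place of the replica-symmetric potential we use a function of sets. For $T\subseteq[p]$ and a relative noise variance $v>0$, let
\begin{align}
\cF_v(T):=H\,(p-|T|)+\frac12\log\det(\Id+\Sigma_T/v),\qquad \Sigma_T:=\sigma^{-2}\sum_{j\in T}x_jx_j^\top .
\end{align}
This function is submodular. It is familiar from the capacity region of the Gaussian multiple-access channel \cite{TH}.

\subsection{Fisher information}

Let $S\in\mathbb R^n$ have finite second moment, and let $Y_v=S+\sqrt vZ$ with an independent $Z\sim\normal(0,\Id)$. Write $f_v$ for the density of $Y_v$ and $J(v)$ for its Fisher information matrix. Put $\cI(v)=I(S;Y_v)$ and $\cE(v)=\E\|S-\E[S\mid Y_v]\|^2$. We use the following standard facts \cite{GSV,DCT}:
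\begin{gather}
\nabla\log f_v(y)=\frac{\E[S\mid Y_v=y]-y}{v},\qquad \nabla^2\log f_v\succeq-\Id/v,\qquad J(v)=-\E\nabla^2\log f_v(Y_v),\label{eq:tweedie}\\
2\cI'(v)=\tr J(v)-\frac nv=-\frac{\cE(v)}{v^2},\qquad (v\Id+\Cov S)^{-1}\preceq J(v)\preceq\Id/v.\label{eq:debruijn}
\end{gather}
Adding independent noise decreases $J$. By de Bruijn's identity, adding an independent $\normal(0,aa^\top)$ vector to $S$ therefore increases $\cI(v)$ by at most $\frac12a^\top J(v)a$.

\section{Main Results}

The hypothesis on the prior is that of \cite{RXZ}.

\begin{assumption}\label{as:prior}
As $p\to\infty$, $M(2Hx)\to1$ for every $x\in[0,1)$ and $M(2Hx)\to0$ for every $x>1$.
\end{assumption}

\begin{assumption}\label{as:design}
The matrix $X$ is deterministic, and there are constants $C<\infty$ and $t<1$ such that
\[
\frac1C\le\frac{pH}{n}\le C,\qquad \frac1C\le\frac{\|x_j\|^2}{\sigma^2H}\le C\ \text{ for all }j,\qquad \|X\|_\op^2\le t\sigma^2,\qquad \mu(X)\log\frac pn\to0 .
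\]
\end{assumption}

\begin{remark}
The first two conditions fix the scale on which the transition takes place. They hold when $\|x_j\|^2=n$, $\snr$ is constant, and $n/p$ is of the order of $\delta_{\MMSE}$.
\end{remark}

\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{as:prior} and \ref{as:design},
\begin{align}
I(\beta;Y)=\min_{T\subseteq[p]}\cF_1(T)+o(n).\label{eq:formula}
\end{align}
Moreover, fix $t<v_-<1<v_+$ and let $T_\pm$ be any minimizer of $\cF_{v_\pm}$. Then
\begin{align}
\sum_{j\in T_-}\big(1-\mmse(\beta_j\mid Y)\big)=o(p),\qquad \sum_{j\notin T_+}\mmse(\beta_j\mid Y)=o(p).\label{eq:coords}
\end{align}
In particular, $|T_-|/p-o(1)\le\MMSE\le|T_+|/p+o(1)$.
\end{theorem}

Call a family $x_1,\dots,x_N\in\mathbb R^n$ \emph{asymptotically tight} if
\[
\max_j\big|\|x_j\|^2/n-1\big|\to0\qquad\text{and}\qquad\Big\|\frac1N\sum_{j}x_jx_j^\top-\Id\Big\|_\op\to0 .
\]
In the next three statements, $\snr$ is fixed, Assumption~\ref{as:prior} holds, and
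\begin{align}
\frac{n/p}{\delta_{\MMSE}}\to r\in(0,1)\cup(1,\infty).\label{eq:r}
\end{align}

\begin{cor}[All-or-nothing for tight frames]\label{cor:tight}
Let $\snr<1$. For every deterministic $X$ with asymptotically tight columns and $\mu(X)\log(p/n)\to0$,
\begin{align}
\lim_{p\to\infty}\MMSE=\begin{cases}1,&r<1,\\0,&r>1.\end{cases}\label{eq:aon}
\end{align}
\end{cor}

Our second theorem removes the bound on $\snr$ by means of a random choice of columns.

\begin{theorem}\label{thm:sampled}
Let $\snr\in(0,\infty)$. Let $x_1,\dots,x_N$ be a deterministic, asymptotically tight family with coherence $o(1/\log(p/n))$, and suppose that
\[
N/n\ge(p/n)^{B},\qquad B:=\snr/\log(1+\snr).
\]
If $X$ consists of $p$ of these vectors, chosen uniformly without replacement, then \eqref{eq:aon} holds.
\end{theorem}

\begin{cor}[Independent entries]\label{cor:iid}
Let $\snr\in(0,\infty)$, and let the entries of $X$ be i.i.d.\ from a fixed sub-Gaussian law with zero mean and unit variance. If $\log p\cdot\log^2(p/n)=o(n)$, then \eqref{eq:aon} holds.
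\end{cor}

\begin{remark}
The growth condition in Corollary~\ref{cor:iid} is automatic when $p\to\infty$ before the prior varies. For fixed $\snr$, the corollary therefore contains \cite[Corollary 5]{RXZ}, without its single-crossing and fourth-moment hypotheses. Unlike \cite{RXZ}, we do not let $\snr$ tend to $0$ or $\infty$, and we make no claim about AMP. We do not know whether Theorem~\ref{thm:fixed} holds for $t\ge1$.
\end{remark}

\subsection{Illustration of Theorem~\ref{thm:fixed} via the potential function}\label{sec:illus}

Suppose that the columns are asymptotically tight, and let $R:=\lim pH/n=\log(1+\snr)/(2r)$. The eigenvalues of $\Sigma_T$ lie in $[0,\snr+o(1)]$ and sum to $(\snr+o(1))\,n|T|/p$. By concavity of the logarithm,
\[
\frac{\cF_v(T)}n\ge\Big(1-\frac{|T|}p\Big)R+\frac{|T|}p\cdot\frac12\log\Big(1+\frac{\snr}v\Big)-o(1),
\]
with asymptotic equality for $T=\emptyset$ and $T=[p]$. For $v$ near $1$, every minimizer thus has size $o(p)$ if $r>1$ and size $p-o(p)$ if $r<1$. This proves Corollary~\ref{cor:tight}.

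Next let $X$ satisfy Assumption~\ref{as:design} with any spectrum, and suppose that a group of orthogonal matrices permutes its columns transitively. By submodularity, the union of all minimizers of $\cF_v$ is a minimizer. It is invariant under the group, so it equals $\emptyset$ or $[p]$. The transition is again all-or-nothing, and it is located at $2pH=\log\det(\Id+\sigma^{-2}XX^\top)$.

We now outline the proof of Theorem~\ref{thm:fixed}. A nonzero coefficient shifts $Y/\sigma$ by a distance of order $\sqrt{\log(p/n)}$ along its column. For weak shifts, it is classical that Fisher information governs mutual information \cite{PM}. We show that incoherence keeps the log-likelihood ratio quadratic over much longer distances, along most columns. Most coordinates then behave as in a single-letter channel whose signal-to-noise ratio $\gamma_j$ is a Fisher information. Each column is either deleted, which accounts for information $H$, or given a Gaussian coefficient, which costs at most $\gamma_j/2$. The columns made Gaussian form the set $T$ in \eqref{eq:intro}. This comparison of increments follows the area-theorem approach of \cite{RP} and the Hamilton--Jacobi approach of \cite{Mou}.

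\section{Application: Explicit designs for sparse binary regression}

Let $\pi$ be the Bernoulli$(\rho)$ law, centered and scaled to unit variance, with $\rho\to0$. It satisfies Assumption~\ref{as:prior} by \cite[Lemma 8]{RXZ}. Corollary~\ref{cor:tight} applies to all real equiangular tight frames and all unions of real mutually unbiased bases that satisfy \eqref{eq:r}, because these have $\mu\le n^{-1/2}$ and $p\le n^2$.

The following variant of the construction of Wocjan and Beth \cite{WB} has adjustable coherence. Let $d$ be a power of two, let $L\ge2$, and let $q\ge\max\{d,L\}$ be prime. Index the $n=dq$ rows by $\{0,\dots,d-1\}\times\mathbb F_q$. For $a\in\{0,\dots,L-1\}$ and $c\in\mathbb F_q$, take the $d$ columns of a $d\times d$ Hadamard matrix, multiply them by $\sqrt q$, and place them on the line $\{(i,ai+c):0\le i<d\}$. Each slope $a$ gives an orthogonal basis, and two lines share at most one point. Hence
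\[
p=Ln,\qquad\|x_j\|^2=n,\qquad XX^\top=p\,\Id,\qquad\mu(X)=1/d .
\]

\begin{prop}[The coherence condition is optimal]
Let $\snr<1$ and assume \eqref{eq:r}. If $d/\log L\to\infty$, then \eqref{eq:aon} holds for this design. If $d\le C\log L$ for a constant $C$, then there is $r_0=r_0(C,\snr)>1$ such that $\liminf\MMSE>0$ whenever $1<r<r_0$.
\end{prop}

\begin{proof}
The first claim is Corollary~\ref{cor:tight}. For the second, note that $(X\beta)_i/\sqrt p$ has zero mean and unit variance, and that its possible values are at least $(Ld\rho)^{-1/2}$ apart. Since $L\rho\log(1/\rho)\to R\le\frac12\log(1+\snr)$, this spacing is bounded below in terms of $C$ and $\snr$. Such variables cannot converge weakly to a Gaussian. By Pinsker's inequality and characteristic functions, the relative entropy of $Y_i/\sigma$ with respect to $\normal(0,1+\snr)$ is at least some $c_0(C,\snr)>0$. Subadditivity of entropy gives $I(\beta;Y)/n\le\frac12\log(1+\snr)-c_0$.

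If $\MMSE\to0$ along a subsequence, rounding gives an average bit error probability $o(\rho)$. Fano's inequality then yields $I(\beta;Y)/n\to R$, which is impossible for $r$ close to $1$.
\end{proof}

For $\snr\ge1$ and $d/\log L\to\infty$, Theorem~\ref{thm:sampled} applies to $Ln$ columns drawn from the same construction with $\lceil L^B\rceil$ slopes.

\appendix

\section{Properties of likelihood ratios along incoherent directions}

Assumption~\ref{as:prior} is in force throughout. The letter $C$ denotes constants that do not depend on $p$, and ``whp'' means with probability tending to one. Each asymptotic statement is proved for an arbitrary sequence of instances satisfying its hypotheses, so it holds uniformly over such instances.

\subsection{Structure of the prior}\label{sec:prior}

Let $\beta_\star$ be a most likely value of $\beta_0$, and put
\[
b:=\beta_0-\beta_\star,\qquad\zeta:=\operatorname{sign}(b)\in\{0,\pm1\},\qquad\rho:=\PP(b\ne0),\qquad\ell:=\log(1/\rho).
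\]
Define $b_j$ and $\zeta_j$ from $\beta_j$ in the same way.

\begin{lemma}\label{lem:prior}
We have $\rho\to0$, $H\sim\rho\ell$ and $\E(b-\zeta/\sqrt\rho)^2\le\E|b^2-\zeta^2/\rho|\to0$.
\end{lemma}

\begin{proof}
By dominated convergence, $I(2H)/H=\int_0^1M(2Hx)\,dx\to1$. Since $I(2H)\le\frac12\log(1+2H)$, this forces $H\to0$. Also $H\ge-\log(1-\rho)$ and $H\ge\rho\ell$, so $\rho\to0$. From $\E b^2=1+(\E b)^2\le1+\rho\E b^2$ we get $\E b^2\to1$.

Let $Q=(1-\rho)\normal(0,1)+\rho\,\normal(0,1+\ell)$. Keeping one component at a time,
\[
D(\normal(y,1)\|Q)\le\min\Big\{\frac{y^2}2-\log(1-\rho),\ \ell+\frac{\log(1+\ell)}2+\frac{y^2}{2(1+\ell)}\Big\}.
\]
Average this over $y=\sqrt{2H}\,b$ and use $\rho\le H/\ell$. This gives $I(2H)\le\E\min\{Hb^2,\ell\zeta^2\}+o(H)$. Therefore
\[
\E|Hb^2-\ell\zeta^2|=H\E b^2+\rho\ell-2\E\min\{Hb^2,\ell\zeta^2\}=o(H),
\]
which implies the remaining claims.
\end{proof}

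In both theorems $pH\asymp n$, so $\log(p/n)\sim\ell$ and $p\rho\asymp n/\ell$.

Call a prior \emph{regular} if $\rho b^2\to1$ uniformly over the nonzero values of $b$. By Lemma~\ref{lem:prior}, there is a sequence $\eta_p\to0$ such that the nonzero values with $|\rho b^2-1|>\eta_p$ have total probability $o(\rho)$. Call these values \emph{exceptional}. Suppose that a genie reveals the positions and values of the exceptional coordinates. The other coordinates are then i.i.d.\ from a regular prior with variance $1+o(1)$. Its parameters are asymptotic to $\rho$ and $\ell$, and we use the same symbols for them. Its entropy is at least $(1-o(1))\rho\ell$, so by the chain rule the genie's message has entropy $o(n)$.

\subsection{A single column}

Let $V\in\mathbb R^n$ have a positive density $f$, and let $u$ be a unit vector. Define
\begin{align}
U(w):=\log\frac{f(V)}{f(V+wu)}.\label{eq:U}
\end{align}
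For $h\ge0$ and any level $x$, a change of variables gives
\begin{align}
\E\big[h(V+wu)e^{-U(w)}\big]=\E h(V),\qquad \E\big[h(V+wu);\,U(w)\le x\big]\le e^x\,\E h(V).\label{eq:com}
\end{align}
Let $\xi=\sqrt s\,b$ be independent of $V$, with $s\asymp H$. Let $z$ be an independent copy of $\xi$ conditioned to be nonzero.

\begin{lemma}\label{lem:one}
Fix $c>0$.
\begin{enumerate}
\item[(a)] $I(b;V+\xi u)\ge\rho\,\big(\E\min\{U(z)_+,\ell\}-2\big)$.
\item[(b)] If the prior is regular, then $1-\mmse(b\mid V+\xi u)\le\PP\big(U(z)>(1-c)\ell\big)+o(1)$.
\item[(c)] If $U(z)\ge(1+c)\ell$ whp and $\ip{u,V}=O_P(1)$, then $\mmse(b\mid V+\xi u)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar f$ be the density of $V+\xi u$. By \eqref{eq:com},
\begin{align}
\frac{\bar f(V+wu)}{f(V)}=(1-\rho)e^{-U(w)}+\rho\Lambda_w,\qquad\text{where }\Lambda_w\ge0\text{ and }\E\Lambda_w=1.\label{eq:mix}
\end{align}

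(a) Discard the nonnegative contribution of $b=0$. The information is then at least $-\rho\,\E\log(e^{-U(z)}+\rho\Lambda_z)$, which is at least $\rho\,\E[\min\{U(z),\ell\}-\log(1+\Lambda_z)]$. Finally, $\E U(z)_-\le\E e^{-U(z)}=1$.

(b) At the observation $V+zu$, the posterior odds of $b\neq0$ are $\rho\Lambda_ze^{U(z)}/(1-\rho)$. Let $\hat b$ be the posterior mean. Regularity gives
\[
\E\hat b^2=\E[b\hat b]\le(1+o(1))\Big(\PP\big(U(z)>(1-c)\ell\big)+\frac{\rho^c}{1-\rho}\Big).
\]

(c) Let $P_0$ be the posterior probability of $b=0$. Given $b\ne0$, we have $P_0\le e^{-U(\xi)}/\pi(\beta_0)$. On this event $\log(1/\pi(\beta_0))\ge\ell$, and its conditional mean is at most $H/\rho\sim\ell$. Hence $P_0\to0$ in conditional probability. The Bayes test of $b=0$ thus errs with probability at most $2\E[P_0(1-P_0)]=2\E[P_0;b\ne0]=o(\rho)$. Given $b\ne0$, the sign of $\ip{u,V+\xi u}$ equals $\zeta$ whp. So $\zeta$ can be estimated with error probability $o(\rho)$, and Lemma~\ref{lem:prior} completes the proof.
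\end{proof}

\subsection{Quadratic expansion}

Let $u_1,\dots,u_N$ be unit vectors with coherence $\mu$ such that, for a fixed $B\ge1$,
\begin{align}
\sum_ju_ju_j^\top\preceq C\,\frac Nn\,\Id,\qquad\mu\ell\to0,\qquad N/n\ge e^{(B-o(1))\ell}.\label{eq:frame}
\end{align}
Let $S$ be any random vector with finite second moment. The noise variance $v$ is now random and known to the observer. It is uniform on a subinterval of $[1/C,C]$ of length at least $1/C$. With $Z'$ a further standard Gaussian vector, put
\[
\tau:=\max\{(\mu\ell)^{1/4},1/\log\ell\},\qquad\varphi(y):=\E_{Z'}\log f_{v+\tau}(y+\sqrt\tau Z'),\qquad K_j:=-u_j^\top\nabla^2\varphi(Y_v)\,u_j .
\]
Let $U_j$ be the function \eqref{eq:U} for $V=Y_v$ and $u=u_j$. By \eqref{eq:tweedie} and \eqref{eq:debruijn},
\begin{align}
K_j\le1/v,\qquad\E[K_j\mid v]=u_j^\top J(v+\tau)u_j,\qquad U_j''\le1/v,\qquad\E\,U_j'(0)^2\le C.\label{eq:K}
\end{align}

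\begin{lemma}\label{lem:quad}
Fix $\kappa\in(0,B)$. Let $j$ be uniform on $[N]$ and let $|z|\le C\sqrt\ell$, with $(j,z)$ independent of $(v,S,Z)$. Let $\cG(z)$ be the event that $U_j(w)\le\kappa\ell$ for all $w$ between $0$ and $z$. Then
\[
U_j(z)=\tfrac12K_jz^2+o_P(\ell)\ \text{ on }\cG(z),\qquad \tfrac12K_jz^2\ge\kappa\ell-o_P(\ell)\ \text{ off }\cG(z).
\]
\end{lemma}

\begin{proof}
\emph{Smoothing.} Let $Y^+=Y_v+\sqrt\tau Z'$, and let $U^+$ be \eqref{eq:U} for $V=Y^+$, $u=u_j$ and $w=z$. Integrating first over $Y_v$ and then over $Y^+$ shows that $\E e^{U^+-U_j(z)}=1$. Hence
\[
\E|U_j(z)-U^+|\le\E U_j(z)-\E U^++2 .
\]
Given $(v,j,z)$, the two means on the right are the same relative entropy, evaluated at noise $v$ and at noise $v+\tau$. It lies in $[0,z^2/(2v)]$. Averaging over $v$ therefore bounds the right side by $C\tau\ell+2=o(\ell)$. Averaging $U^+$ over $Z'$ gives
\begin{align}
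U_j(z)=\varphi(Y_v)-\varphi(Y_v+zu_j)+o_P(\ell).\label{eq:smooth}
\end{align}

\emph{Derivatives.} Let $\mathrm{He}_i$ be the Hermite tensor of order $i$. Then
\begin{align}
\nabla^i\varphi(y)=\tau^{-(i-1)/2}\,\E_{Z'}\big[\nabla\log f_{v+\tau}(y+\sqrt\tau Z')\otimes\mathrm{He}_{i-1}(Z')\big].\label{eq:hermite}
\end{align}
Bessel's inequality and $\tr J\le n/v$ give $\E\|\nabla^i\varphi(Y_v)\|_F^2\le i!\,\tau^{-i}n$. For $i\ge2$, the Gram matrix of the tensors $u_l^{\otimes i}$ has absolute row sums at most $1+C\mu^{i-2}N/n$, by \eqref{eq:frame}. Writing $\partial$ for differentiation along $u_j$ and averaging over $j$, we obtain
\begin{align}
\E\big(\partial^i\varphi(Y_v)\big)^2\le i!\,\tau^{-i}\big(n/N+C\mu^{i-2}\big).\label{eq:deriv}
\end{align}

\emph{Taylor expansion.} Expand \eqref{eq:smooth} in $z$, with remainder of order $m:=\lceil B\ell/\log\ell\rceil+2$. Choose $\lambda=C\ell/\tau$ so that $z^2/\tau\le\lambda$. For large $p$ we have $\mu\le1/\ell$, and so
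\[
\mu^{m-2}\le e^{-B\ell},\qquad\sum_{i\le m}\frac{\lambda^i}{i!}\le\Big(\frac{e\lambda}m\Big)^m=e^{O(m\log\log\ell)}=e^{o(\ell)}.
\]
The linear term is $O_P(\sqrt\ell)$, because $\E(\partial\varphi(Y_v))^2\le C$. The quadratic term is $K_jz^2/2$. By \eqref{eq:deriv} and $\lambda\mu\to0$, the terms of order $3\le i<m$ have total expected absolute value at most
\[
\sum_{3\le i<m}\Big(\frac{\lambda^i}{i!}\Big)^{1/2}\Big(\sqrt{n/N}+C\mu^{(i-2)/2}\Big)\le e^{-B\ell/2+o(\ell)}+C\lambda^{3/2}\mu^{1/2}\le o(1)+C\ell(\mu\ell)^{1/8}=o(\ell).
\]
The remainder is at most $\frac{|z|^{m-1}}{(m-1)!}\int|\partial^m\varphi(Y_v+wu_j)|\,dw$, where $w$ runs between $0$ and $z$. On $\cG(z)$, we may insert the indicator of $U_j(w)\le\kappa\ell$ in the integral. Apply Cauchy--Schwarz, then \eqref{eq:com} with $h=(\partial^m\varphi)^2$, and then \eqref{eq:deriv}. The expected absolute remainder on $\cG(z)$ is at most
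\[
Cm\Big(\frac{\lambda^m}{m!}\Big)^{1/2}e^{\kappa\ell/2}\big(n/N+e^{-B\ell}\big)^{1/2}\le e^{-(B-\kappa)\ell/2+o(\ell)}\to0 .
\]
This proves the first claim.

\emph{The complement.} Fix a large integer $k$ and let $w_i=iz/k$. Off $\cG(z)$, there is an $i<k$ such that $\cG(w_i)$ holds and $\cG(w_{i+1})$ fails. By \eqref{eq:K}, the slope of $U_j$ on the way from $0$ to $z$ is at most $|U_j'(0)|+|z|/v$. So $U_j(w_i)\ge(\kappa-C/k)\ell$ whp. The first claim, applied at the $k$ grid points, gives $K_jw_i^2/2\ge(\kappa-C/k)\ell-o_P(\ell)$. The same bound follows for $K_jz^2/2$, and $k$ is arbitrary.
\end{proof}

\subsection{Reduction to the single-letter channel}\label{sec:reduction}

In this subsection Assumption~\ref{as:design} holds and the prior is regular. Put
\[
a_j=x_j/\sigma,\qquad u_j=a_j/\|a_j\|,\qquad\gamma_j(v)=a_j^\top J(v)a_j .
\]
Then \eqref{eq:frame} holds with $N=p$ and $B=1$. A \emph{configuration} is a pair $(A,T)$ of disjoint subsets of $[p]$. Its signal is
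\[
S=\sum_{j\in A}(\xi_j-\E\xi_j)u_j+\sum_{j\in T}g_ja_j,
\]
where the $g_j$ are independent standard Gaussians, $\xi_j=\|a_j\|b_j$ for $j\in A$, and $\xi_j=0$ otherwise. Thus $|\xi_j|\le C\sqrt\ell$ and $\Cov S\preceq(t+o(1))\Id$. We take $v$ as in the previous subsection, with $v\ge t'$ for a constant $t'>t$. The index $j$ is uniform on $[p]$, and $z$ is an independent copy of $\|a_j\|b$ conditioned to be nonzero.

Let $\nu_j:=\ip{u_j,S}-\xi_j$. Apart from a constant of size $O(\rho\sqrt\ell)$, this is a centered Gaussian plus independent centered terms of size $O(\mu\sqrt\ell)$. Since $\mu\ell\to0$,
\begin{align}
\log\E e^{\theta\nu_j}\le\frac{t\theta^2}2+o(\ell)\quad\text{for }|\theta|=O(\sqrt\ell),\qquad\text{and so}\qquad\E\big(|\nu_j|-y\sqrt\ell\big)_+\le e^{-y^2\ell/(2t)+o(\ell)}\label{eq:tail}
\end{align}
for each fixed $y>0$, uniformly in $j$.

Lemma~\ref{lem:quad} says nothing about $U_j$ after it reaches $\kappa\ell$. The next lemma shows that it does not come back down. This is where the noise must dominate the signal.

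\begin{lemma}\label{lem:return}
Fix $\kappa\in(0,1)$. Whp, either $\cG(z)$ holds or $U_j(z)\ge\kappa\ell-1$.
\end{lemma}

\begin{proof}
We treat $z>0$; the other case is symmetric. Choose positive constants with $2t\kappa<y_1^2<y_2^2<2t'\kappa$. By \eqref{eq:K}, whp $U_j<\kappa\ell$ on $[0,y_2\sqrt\ell]$. Also $\ip{u_j,Y_v}\ge-(y_2-y_1)\sqrt\ell$ whp. Let $h(y)=(\E[\ip{u_j,S}\mid Y_v=y]-y_1\sqrt\ell)_+$. On these events, \eqref{eq:tweedie} gives $-U_j'(w)\le h(Y_v+wu_j)/v$ for $w\ge y_2\sqrt\ell$.

If the conclusion fails, then $U_j$ falls by at least $1$ after its last visit to $\kappa\ell$ in $[0,z]$. Hence
\[
\frac1v\int_0^zh(Y_v+wu_j)\mathbf 1\{U_j(w)\le\kappa\ell\}\,dw\ge1 .
\]
By \eqref{eq:com}, Jensen's inequality and \eqref{eq:tail}, the left side has expectation at most
\[
C\sqrt\ell\,e^{\kappa\ell}\,\E\big(\ip{u_j,S}-y_1\sqrt\ell\big)_+\le C\sqrt\ell\,e^{\kappa\ell}\big(e^{-y_1^2\ell/(2t)+o(\ell)}+C\rho\sqrt\ell\big)\to0.\qedhere
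\]
\end{proof}

We next show that $K_j$ concentrates. This requires the score to be stable under small perturbations that preserve the law of the observation.

\begin{lemma}\label{lem:stable}
Given $v$, let $Y$ and $Y'$ be coupled copies of $Y_v$ with $\E[\|Y-Y'\|^2\mid v]\le\eps n$, where $0<\eps\le1$. Then
$\E\|\nabla\log f_v(Y)-\nabla\log f_v(Y')\|^2\le C\eps^{1/4}n$.
\end{lemma}

\begin{proof}
Condition on $v$. Given $(Y,Y')$, draw $S$ and $S'$ independently from the posteriors at $Y$ and $Y'$. With $\hat S$ the posterior mean function,
\[
\E\|S-S'\|^2=2\cE(v)+\E\|\hat S(Y)-\hat S(Y')\|^2 .
\]
Let $\alpha=1+\eps^{1/4}$ and $\tilde Y=S+\alpha(Y-S)$, which is a copy of $Y_{\alpha^2v}$. Since $S'\to Y'\to\tilde Y$ is a Markov chain, data processing and the Gaussian bound on conditional entropy give
\[
\cI(v)\ge I(S';\tilde Y)\ge\cI(\alpha^2v)+\frac n2-\frac{\E\|\tilde Y-S'\|^2}{2\alpha^2v}.
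\]
Expanding squares,
\begin{align*}
\E\|\tilde Y-S'\|^2&=\alpha\E\|Y-S'\|^2+\alpha(\alpha-1)\E\|Y-S\|^2-(\alpha-1)\E\|S-S'\|^2\\
&\le\alpha^2vn+C\sqrt\eps\,n-(\alpha-1)\E\|S-S'\|^2 .
\end{align*}
By \eqref{eq:debruijn}, $2\alpha^2v\,(\cI(v)-\cI(\alpha^2v))\le(\alpha^2-1)\cE(\alpha^2v)$. Combining these bounds,
\[
\E\|\hat S(Y)-\hat S(Y')\|^2\le(\alpha+1)\cE(\alpha^2v)-2\cE(v)+C\eps^{1/4}n .
\]
We have $0\le\cE(v)\le vn$, and the laws of $v$ and $\alpha^2v$ are within $C\eps^{1/4}$ in total variation. Average over $v$ and apply \eqref{eq:tweedie}.
\end{proof}

\begin{lemma}\label{lem:conc}
We have $K_j=u_j^\top J(v+\tau)u_j+o_P(1)$.
\end{lemma}

\begin{proof}
\emph{A short description of $K=(K_1,\dots,K_p)$.} We have $K=\mathcal A(-\nabla^2\varphi(Y_v))$, where $\mathcal A(Q)=(u_l^\top Qu_l)_{l\le p}$. The matrix $\mathcal A\mathcal A^*$ has entries $\ip{u_l,u_{l'}}^2$. By \eqref{eq:frame},
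\[
\|\mathcal A\mathcal A^*\|_\op\le Cp/n,\qquad\|\mathcal A\mathcal A^*-\Id\|_F^2\le C\mu^2p^2/n .
\]
So at most $Cn\ell^{-3/2}$ of its eigenvalues exceed $\ell^{-1/4}p/n$. Let $\Pi$ be the projection onto their eigenspace. Since $\E\|\nabla^2\varphi(Y_v)\|_F^2\le2n/\tau^2$,
\[
\E\|K-\Pi K\|^2\le2\ell^{-1/4}p/\tau^2,\qquad\E\|\Pi K\|^2\le Cp/\tau^2 .
\]
Take a maximal $(\sqrt p/\ell)$-separated set containing $0$ in the ball of radius $\ell\sqrt p$ in the range of $\Pi$. Let $\Theta$ be its nearest point to $\Pi K$. As $\tau\ge1/\log\ell$, we get $\E\|K-\Theta\|=o(\sqrt p)$. By a volume bound, the entropy of $\Theta$ is at most $Cn\ell^{-3/2}\log\ell\le p\rho\,\ell^{-1/4}$.

\emph{A nearby copy that is independent of $\Theta$.} Condition on $v$. Write $Y_v=S_A+(v\Id+\Sigma_T)^{1/2}\tilde Z$, where $S_A$ is the sum over $A$ and $\tilde Z$ is standard Gaussian. We use Marton's coupling \cite{Mar}. Given $\Theta$, expose the variables $\xi_l$ and $\tilde Z_i$ one at a time, and couple each optimally with a variable that has its unconditional law. The new variables define a copy $Y'$ of $Y_v$ that is independent of $\Theta$.

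Let $D$ be the relative entropy of the conditional law with respect to the unconditional one at a given step. By the chain rule, the expectations of $D$ over all steps sum to at most $p\rho\,\ell^{-1/4}$. A Gaussian step has squared cost at most $2D$, by Talagrand's inequality \cite{Tal}. Consider a sparse step with conditional law $P$ and unconditional law $Q$. The disagreement probability is at most
\[
\sum_{x\ne0}|P(x)-Q(x)|\le2\sqrt{\rho D}+D,
\]
by Cauchy--Schwarz and the bound $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\le D$. Thus $\sum_l\PP(\xi_l\ne\xi_l')\le3p\rho\,\ell^{-1/8}$.

By \eqref{eq:tail}, $\E(|\ip{u_l,S_A}|-C\sqrt\ell)_+\le\rho^2$ for large $C$, and the same holds for the copy $S_A'$. Hence
\[
\E\|S_A-S_A'\|^2=\sum_{l\in A}\E\big[(\xi_l-\xi_l')\ip{u_l,S_A-S_A'}\big]\le C\ell\sum_l\PP(\xi_l\ne\xi'_l)+Cp\rho^2\sqrt\ell\le Cn\ell^{-1/8}.
\]
It follows that $\E[\|Y_v-Y'\|^2\mid v]\le Cn\ell^{-1/8}$.

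\emph{Conclusion.} Let $K'$ be computed from $Y'$. Apply Bessel's inequality to the difference in \eqref{eq:hermite} with $i=2$. Then apply Lemma~\ref{lem:stable}, at noise $v+\tau$, to $Y_v+\sqrt\tau Z'$ and $Y'+\sqrt\tau Z'$. This gives $\E\|K-K'\|^2\le Cp\,\ell^{-1/32}/\tau=o(p)$. Given $v$, the vector $K'$ is independent of $\Theta$ and has the law of $K$. By Jensen's inequality,
\[
\E\|K-\E[K\mid v]\|\le\E\|K-\Theta\|+\E\|\Theta-K'\|\le2\E\|K-\Theta\|+\E\|K-K'\|=o(\sqrt p).
\]
Together with \eqref{eq:K}, this proves the lemma.
\end{proof}

Let $U_j^\circ$ be the function \eqref{eq:U} for $V=Y_v-\xi_ju_j$ and $u=u_j$. For $j\in A$, Lemma~\ref{lem:one} applies to this function.

\begin{prop}\label{prop:dec}
Uniformly over configurations,
\[
\min\{U_j^\circ(z)/\ell,1\}=\min\{\gamma_j(v+\tau)/(2H),1\}+o_P(1).
\]
\end{prop}

\begin{proof}
Whp $\xi_j=0$, so that $V=Y_v$. Then \eqref{eq:mix} at $w=0$ and $w=z$ gives $\min\{U_j^\circ(z),\ell\}=\min\{U_j(z),\ell\}+O_P(1)$. By Lemmas~\ref{lem:quad} and \ref{lem:return}, the latter differs from $\min\{K_jz^2/2,\ell\}$ by at most $(1-\kappa)\ell+o_P(\ell)$, for every $\kappa\in(0,1)$. Now use Lemma~\ref{lem:conc} and $z^2\sim\|a_j\|^2\ell/H$.
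\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\paragraph{The mutual information.}
For every $T$, we have $I(\beta;Y)\le H(p-|T|)+I(\beta_T;Y\mid\beta_{T^c})\le\cF_1(T)$.

For the lower bound, condition on the genie's message. It is a function of $\beta$, so this can only decrease the information. We obtain a regular prior and a configuration $(A_0,\emptyset)$ with $\E|A_0|=p-o(p)$. Write $\cI_{A,T}(v)$ for the information of a configuration. Fix $\lambda\ge1$ and $\eps,\eta\in(0,1)$, and define
\[
\Psi(A,T):=\min_{v\ge1}\big\{\cI_{A,T}(v)+\lambda n(v-1)^2\big\}.
\]
Let $v^*$ be a minimizer. Since $-n/2\le\cI_{A,T}'\le0$, the derivative of the objective vanishes at $v^*$, even if $v^*=1$, and $v^*\le1+1/(4\lambda)$. Comparing the objective at $v^*$ and $v^*+2\eps$, and using \eqref{eq:debruijn} and the monotonicity of $J$,
\[
-4\lambda n\eps^2\le\int_0^{2\eps}\big(\cI_{A,T}'(v^*+w)-\cI_{A,T}'(v^*)\big)dw\le-\frac\eps2\tr\big(J(v^*)-J(v^*+\eps)\big)+n\eps^2 .
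\]
As $\Sigma_{[p]}\preceq\Id$, it follows that $\sum_j\big(\gamma_j(v^*)-\gamma_j(v^*+\eps)\big)\le10\lambda\eps n$.

For $j\in A$, let $I_j=I(b_j;Y_{v^*+\eps/4})$. Apply Proposition~\ref{prop:dec} and Lemma~\ref{lem:one}(a) with $v$ uniform on $[v^*+\eps/4,v^*+\eps/2]$. By monotonicity in the noise and the last bound,
\begin{align}
\sum_{j\in A}\big(\min\{H,\gamma_j(v^*)/2\}-I_j\big)_+\le(5\lambda\eps+o(1))\,n,\label{eq:deficit}
\end{align}
uniformly over configurations. Moreover, for each $j\in A$,
\begin{align}
\Psi(A,T)\ge\Psi(A\setminus j,T)+I_j,\qquad\Psi(A,T)\ge\Psi(A\setminus j,T\cup j)+I_j-\gamma_j(v^*)/2 .\label{eq:moves}
\end{align}
To see this, evaluate all the objectives at $v^*$. Deleting column $j$ decreases the information by $I(b_j;Y_{v^*})\ge I_j$. For the second inequality, first add $g_ja_j$, which increases the information by at most $\gamma_j(v^*)/2$. Then delete the sparse term. This decreases the information by $I(b_j;Y_{v^*}+g_ja_j)$, which is at least $I_j$ because $\|a_j\|^2\le\eps/4$ for large $p$.

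While $|A|\ge\eta p$, some term of \eqref{eq:deficit} is at most $e:=(5\lambda\eps+o(1))n/(\eta p)$. For that $j$, one of the moves in \eqref{eq:moves} increases $\Psi(A,T)+H(p-|A|-|T|)$ by at most $e$. Start from $(A_0,\emptyset)$ and repeat until $|A|<\eta p$. At that point
\[
\Psi(A,T)\ge\cI_{\emptyset,T}\Big(1+\frac1{4\lambda}\Big)\ge\frac12\log\det(\Id+\Sigma_T)-\frac n{8\lambda}.
\]
There are at most $p$ moves, so
\[
\cI_{A_0,\emptyset}(1)\ge\Psi(A_0,\emptyset)\ge\min_T\cF_1(T)-H(p-|A_0|)-\eta pH-\frac n{8\lambda}-\frac{(5\lambda\eps+o(1))n}\eta .
\]
Average over $A_0$ and divide by $n$. Let $p\to\infty$, then $\eps\to0$, and finally $\lambda\to\infty$ and $\eta\to0$. This proves \eqref{eq:formula}. By rescaling $\sigma$, the formula holds with $\cF_v$ at every fixed relative noise $v>t$.

\paragraph{The coordinates in $T_-$.}
Write $T=T_-$. Reveal $\beta_{T^c}$ and the genie's message, which can only help the estimator. What remains is a configuration $(A,\emptyset)$ with $A\subseteq T$ and $\E|T\setminus A|=o(p)$. The revealed data have entropy at most $H(p-|T|)+o(n)$. By the formula at $v_-$,
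\[
\E\,\cI_{A,\emptyset}(v_-)\ge\tfrac12\log\det(\Id+\Sigma_T/v_-)-o(n).
\]
Choose a scalar multiple $\Sigma=(1+o(1))\Sigma_T$ that dominates both $\Sigma_T$ and $\Cov S$. By \eqref{eq:debruijn}, $J(v)\succeq(v\Id+\Sigma)^{-1}$ and
\begin{align}
\E\int_{v_-}^\infty\tr\big(J(v)-(v\Id+\Sigma)^{-1}\big)dv=\log\det(\Id+\Sigma/v_-)-2\E\,\cI_{A,\emptyset}(v_-)=o(n).\label{eq:gauss}
\end{align}
For $j\in T$, the inequality $\cF_{v_-}(T)\le\cF_{v_-}(T\setminus j)$ and the matrix determinant lemma give $a_j^\top(v_-\Id+\Sigma_T)^{-1}a_j\le2H$. Take $v$ uniform on $[(1+v_-)/2,1]$. Since $\Sigma_T\preceq\Id$, there is a constant $c>0$ with $a_j^\top(v\Id+\Sigma)^{-1}a_j\le2(1-3c)H$.

By \eqref{eq:gauss} and Markov's inequality, the expected number of $j\in A$ with $\gamma_j(v+\tau)>2(1-2c)H$ is $o(n/H)=o(p)$. Proposition~\ref{prop:dec} and Lemma~\ref{lem:one}(b) now give the first part of \eqref{eq:coords} at noise $v$. As $v\le1$, it also holds at noise $1$.

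\paragraph{The coordinates outside $T_+$.}
Here we use the original prior and $S=\sum_j\beta_ja_j$. Write $T=T_+$ and $D=[p]\setminus T$. By the formula at $v_+$,
\[
I(\beta_D;Y_{v_+})=I(\beta;Y_{v_+})-I(\beta_T;Y_{v_+}\mid\beta_D)\ge H|D|-o(n).
\]
Hence $I(\beta_D;Y_1)-I(\beta_D;Y_{v_+})=o(n)$. By \eqref{eq:debruijn}, this difference equals
\[
\int_1^{v_+}\E\big\|\E[S\mid Y_v,\beta_D]-\E[S\mid Y_v]\big\|^2\frac{dv}{2v^2}.
\]
Fix $v=v(p)\in[1,v_+]$ at which the integrand is $o(n)$.

Let $\alpha_j=\|a_j\|/\sqrt\rho$ and $\tilde S=\sum_j\alpha_j(\zeta_j-\E\zeta_j)u_j$. By independence and Lemma~\ref{lem:prior}, $\E\|S-\tilde S\|^2=o(n)$. Let $G=\E[\tilde S\mid Y_v,\beta_D]$. Let $\beta'$ be a conditionally independent posterior sample given $Y_v$, and mark the quantities computed from it with primes. Then $\E\|G-G'\|^2=o(n)$.

For $j\in D$, put $\tilde\nu_j=\ip{u_j,G}-\alpha_j\zeta_j$. This is a function of $\beta_{D\setminus j}$ and $\sum_{l\in T}\beta_la_l+\sqrt vZ$, so it is independent of $\zeta_j$. It is also a conditional expectation of $\ip{u_j,\tilde S}-\alpha_j\zeta_j$. By Jensen's inequality, it satisfies \eqref{eq:tail} and $\E|\tilde\nu_j|\le C$.

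The inequality $\cF_{v_+}(T)\le\cF_{v_+}(T\cup j)$ gives $\|a_j\|^2\ge2H$, so $\alpha_j^2\ge(2-o(1))\ell$. Fix $c\in(\sqrt t,1)$. Then $\E(|\tilde\nu_j|-c\alpha_j)_+=o(\rho)$ by \eqref{eq:tail}. Pointwise,
\[
|(\zeta_j-\zeta_j')\tilde\nu_j|\le2|\zeta_j||\tilde\nu_j|+c\alpha_j\mathbf 1\{\zeta_j=0,\ \zeta_j'\ne0\}+(|\tilde\nu_j|-c\alpha_j)_+ ,
\]
and the same holds with the two samples exchanged. Therefore
\begin{align*}
\E\Big\langle\sum_{j\in D}\alpha_j(\zeta_j-\zeta_j')u_j,\ G-G'\Big\rangle
&=\sum_{j\in D}\alpha_j\E\big[(\zeta_j-\zeta_j')\big(\alpha_j(\zeta_j-\zeta_j')+\tilde\nu_j-\tilde\nu_j'\big)\big]\\
&\ge(1-c)\sum_{j\in D}\alpha_j^2\,\E(\zeta_j-\zeta_j')^2-Cp\rho\sqrt\ell .
\end{align*}
The first vector on the left has mean square $O(n)$, so the left side is $o(n)$ by Cauchy--Schwarz. Also $p\rho\sqrt\ell=o(n)$. Thus $\sum_{j\in D}\E(\zeta_j-\zeta_j')^2=o(p\rho)$. By Lemma~\ref{lem:prior}, $\E\|\beta_D-\beta_D'\|^2=o(p)$. This equals $2\sum_{j\in D}\mmse(\beta_j\mid Y_v)$. As $v\ge1$, the second part of \eqref{eq:coords} follows. \qed

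\subsection{Proof of Theorem~\ref{thm:sampled}}

Divide $Y$ by $\sqrt p$, so that the noise variance is $v_0=1/\snr$. Let $R=\lim pH/n$, and note that $rv_0=1/(2RB)$. Order the $N$ vectors uniformly at random, and let $S_m$ be the signal formed from the first $m$ of them. Define
\[
F(m,v)=\frac1nI(S_m;S_m+\sqrt vZ\mid\text{ordering}),\qquad\Delta(m,v)=F(m+1,v)-F(m,v).
\]
Then $n\Delta(m,v)$ is the information in Lemma~\ref{lem:one}, with $V=S_m+\sqrt vZ$ and $u$ the direction of column $m+1$. By data processing, it is nonincreasing in both $m$ and $v$. We write $U$, $K$ and $z$ for the quantities attached to this column. By Lemma~\ref{lem:prior}, $z^2/\ell\to1/R$ in probability.

Since $B>1$, we have $p/N\to0$. Given the first $m<p$ columns, the next is therefore uniform on $[N]$ up to $o(1)$ in total variation. Let $v$ be uniform on a fixed compact interval in $(rv_0,\infty)$. Then $z^2/(2v)\le(B-c)\ell$ whp for some $c>0$. By \eqref{eq:K}, the event $\cG(z)$ with $\kappa=B-c/2$ holds whp. Lemma~\ref{lem:quad}, \eqref{eq:K}, tightness and \eqref{eq:debruijn} give
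\begin{align}
\frac{U(z)}\ell=\frac K{2R}+o_P(1),\qquad K\le\frac1v,\qquad\E\Big[\frac1v-K\Big]=-2\E\,\partial_vF(m,v)+o(1).\label{eq:fresh}
\end{align}
In the last identity, the shift from $v+\tau$ to $v$ changes the average by $O(\tau)$.

\paragraph{The mutual information.}
Assume for now that the prior is regular. Let $m=\lfloor tp\rfloor$, where $t\in(0,1)$ now denotes the fraction of columns used. Given the ordering, the variance of $\ip{u,S_m}$ is $(1+o(1))\frac np\sum_{i\le m}\ip{u,u_i}^2$. Over the random ordering, $\frac np\sum_{i\le m}\ip{u,u_i}^2$ has mean $t+o(1)$ and variance $O(\mu^2n/p)$. So whp $\ip{u,S_m}$ satisfies the exponential moment bound in \eqref{eq:tail}. Apply \eqref{eq:com} with $h(y)=\exp(z\ip{u,y}/(t+v))$, followed by Markov's inequality. For $v$ fixed or random as above, we obtain
\begin{align}
\frac{U(z)}\ell\ge\frac1{2R(t+v)}-o_P(1).\label{eq:linear}
\end{align}

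We claim that for $t\in(0,1)$ and $v>rv_0$,
\begin{align}
F(\lfloor tp\rfloor,v)\to\min\big\{Rt,\tfrac12\log(1+t/v)\big\}.\label{eq:Flim}
\end{align}
The upper bound follows from the entropy bound and the Gaussian capacity bound.

The two terms in \eqref{eq:Flim} are equal on the smooth decreasing curve $v_c(t)=t/(e^{2Rt}-1)$. Along it, $1/(t+v_c)\le2R\le1/v_c$, and
\begin{align}
\min\Big\{\frac x2,R\Big\}+\frac{|v_c'(t)|}2\Big(\frac1{v_c}-x\Big)\ge R\qquad\text{for }\frac1{t+v_c}\le x\le\frac1{v_c}.\label{eq:chord}
\end{align}
Indeed, the left side is concave in $x$ and equals $R$ at both endpoints. At the lower endpoint, this follows by differentiating $\log(1+t/v_c)=2Rt$.

Let $\bar F(m,v)$ and $\bar\Delta(m,v)$ be the averages of $F$ and $\Delta$ over noise levels in $[v,v+\eps]$. Suppose that $v_c(t)>rv_0$, and take the noise uniform on $[v_c(t),v_c(t)+\eps]$. By \eqref{eq:fresh} and \eqref{eq:linear}, $K$ lies within $C\eps+o_P(1)$ of the range in \eqref{eq:chord}. The variables $\min\{U(z)_+,\ell\}$ and $1/v-K$ are nonnegative, so lower bounds in probability pass to expectations. Lemma~\ref{lem:one}(a), \eqref{eq:fresh} and \eqref{eq:chord} give
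\[
\liminf_{p\to\infty}\Big[p\,\bar\Delta(\lfloor tp\rfloor,v_c(t))+v_c'(t)\,\partial_v\bar F(\lfloor tp\rfloor,v_c(t))\Big]\ge R-C\eps .
\]
The bracket is nonnegative. Because $\Delta$ is nonincreasing in $v$, its integral over $t\in[m/p,(m+1)/p]$ is at most $\bar F(m+1,v_c(\frac{m+1}p))-\bar F(m,v_c(\frac mp))$. Sum over $m$, apply Fatou's lemma, and use $\bar F\le F$. Letting $\eps\to0$ gives $\liminf F(\lfloor tp\rfloor,v_c(t))\ge Rt$. This proves \eqref{eq:Flim} for $v\le v_c(t)$.

If $v>v_c(t)$, let $t_0=\inf\{t'>0:v_c(t')<v\}$. Either $t_0=0$ or $v_c(t_0)=v$, so $F(\lfloor t_0p\rfloor,v)\to\frac12\log(1+t_0/v)$. For $t'\in(t_0,t)$ we have $1/(t'+v)\le2R$. Then \eqref{eq:linear} and Lemma~\ref{lem:one}(a) give $\liminf p\Delta(\lfloor t'p\rfloor,v)\ge1/(2(t'+v))$. Integrating over $t'$ completes the proof of \eqref{eq:Flim}.

\paragraph{The case $r<1$.}
Here $v_0>rv_0$, and $v_0>v_c(t)$ for $t<1$ close to $1$. Fix such a $t$, and keep the prior regular. By \eqref{eq:Flim} and the monotonicity of $\Delta$ in $m$,
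\[
\limsup p\Delta(\lfloor tp\rfloor,v_0)\le\frac1{2(t+v_0)}.
\]
Lemma~\ref{lem:one}(a) yields $\limsup\E\min\{U(z)_+/\ell,1\}\le1/(2R(t+v_0))<1$. This matches the lower bound \eqref{eq:linear}, so $U(z)/\ell$ converges to that value in probability. By Lemma~\ref{lem:one}(b), a coordinate observed together with $\lfloor tp\rfloor$ other unknown coordinates has MMSE tending to $1$.

For the original prior, whp the first coordinate and at least $\lfloor tp\rfloor$ others are not exceptional. Reveal the genie's message, and then all coordinates except the first and $\lfloor tp\rfloor$ of these others. This produces the model just analyzed. Hence $\mmse(\beta_1\mid X,Y)\to1$, and $\MMSE\to1$ by exchangeability.

\paragraph{The case $r>1$.}
Here $v_0<rv_0<v_c(1)$. The second inequality holds because $e^{2R}-1<\snr$ and $x/\log(1+x)$ is increasing. Take $v$ uniform on a compact interval inside $(rv_0,v_c(1))$, and use the original prior with $m=p-1$.

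Conditioning on the genie's message and letting $t\to1$ in \eqref{eq:Flim} gives $F(p-1,\cdot)\to R$ on this interval. Hence $\E\,\partial_vF(p-1,v)\to0$. The relations \eqref{eq:fresh} do not require regularity, and they give $K=1/v+o_P(1)$. Therefore
\[
\frac{U(z)}\ell=\frac1{2Rv}+o_P(1),\qquad\text{where}\quad\frac1{2Rv}\ge\frac{e^{2R}-1}{2R}>1 .
\]
Tightness gives $\E\ip{u,V}^2=O(1)$. By Lemma~\ref{lem:one}(c) and exchangeability, the MMSE tends to $0$ at noise $v$, and so also at the smaller noise $v_0$. \qed

\subsection{Proof of Corollary~\ref{cor:iid}}

Draw $N=\lceil n(p/n)^B\rceil$ independent columns, so that $\log N=O(\log p)=o(n)$. By Bernstein's inequality and a union bound, whp the relative errors in the squared norms and the coherence are $O(\sqrt{\log p/n})=o(1/\log(p/n))$. Whp the sample covariance is within $O(\sqrt{n/N})$ of $\Id$ in operator norm \cite[Theorem 4.6.1]{Ver}. On these events, Theorem~\ref{thm:sampled} applies to the family. A random choice of $p$ of its members has the law of $X$, and the conditional MMSE lies in $[0,1]$, so the complementary event is negligible. \qed

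\end{document}
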